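# A stopping-free proof of asymptotic normality for off-policy causal estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loomba and Eckles estimate causal effects under a policy other than the experimental design by reweighting observed outcomes. Their theory has three principal results: a minimum-norm transport weight, a consistency theorem, and a Doob-martingale central limit theorem, which they obtain by citing McLeish. We prove all three at full strength. The main simplification concerns the central limit theorem, which we reduce to one derivative and one telescoping sum. The argument needs no stopping time, truncation of increments, logarithmic expansion or uniform integrability, and it gives an explicit finite-sample bound. The other two results receive proofs of a few lines based on classical ideas, with a sharper variance bound in the consistency theorem.

## 1. Introduction

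When one unit's treatment can affect another's outcome, average causal effects depend on how treatment is assigned. An experiment run under one policy must then be reweighted to be informative about another. Loomba and Eckles [8] develop this idea for Bernoulli designs. They identify the smallest weight that transports a given Fourier subspace (their Proposition 3.1). They then prove two theorems, on consistency (Theorem 5.1) and on asymptotic normality (Theorem B.1).

None of these is designated as the main theorem, so we prove all three. We concentrate on Theorem B.1, the only one whose complete proof runs beyond a few lines. In [8], its difficulty is contained in a citation of McLeish's martingale central limit theorem [10].

McLeish's argument, also presented in [5], compares $e^{\mathrm{i}t\sum_k X_k}$ with the mean-one product $\prod_k(1+\mathrm{i}tX_k)$, where the $X_k$ are martingale differences. This product can be large. One therefore stops the martingale, checks that stopping preserves the limit, expands a logarithm for small increments, and proves uniform integrability. Rootzén [11] first treats a restricted case and extends it by time change and truncation. The closest work we know is by Brasoveanu [3], whose Proposition 1 is a short quantitative form of the product argument under deterministic bounds on the increments and their sum of squares. Proposition 5 there follows a compensated exponential step by step, still using bounded increments and stopping.

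We also follow an exponential step by step, but choose one that always lies in the unit disc. It is the characteristic function of a Gaussian centered at the current sum, with the variance that remains to be spent. That idea goes back to Lindeberg's method [7] and its heat-equation form in Shafer and Vovk [13]. Our contribution is to floor the remaining variance at zero and to use a one-step inequality, (A.1), valid for increments of any size. The same inequality applies before, at and after the step that exhausts the variance, so the martingale never has to be modified.

Sec. 2 fixes notation, Secs. 3 through 5 state the results, and Sec. 6 assesses what has been simplified. All proofs are in Appendix A. Beyond elementary facts about expectations, we use only Lévy's continuity theorem [1, Theorem 26.3]: if $\mathbb E[e^{\mathrm{i}tS_n}]\to e^{-t^2/2}$ for every real $t$, then $S_n\xrightarrow{d}\mathcal N(0,1)$.

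## 2. Setup and Doob differences

The assignment $\boldsymbol Z\in\{0,1\}^n$ has independent coordinates. Their means are $\boldsymbol\pi\in(0,1)^n$ under the design and $\boldsymbol\pi'\in[0,1]^n$ under the target policy. For real functions $f,u,w$ on the cube, write $F,U,W$ for their values at $\boldsymbol Z$. Expectations without a subscript refer to the design, and $\|f\|^2\triangleq\mathbb E[F^2]$.

A *reveal filtration* for $F$ is any filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_m$ such that $\mathcal F_0$ is trivial and $F$ is $\mathcal F_m$-measurable. The Doob differences are:

$$
\partial_kF\triangleq\mathbb E[F\mid\mathcal F_k]-\mathbb E[F\mid\mathcal F_{k-1}].
$$

They sum to $F-\mathbb E[F]$ and satisfy $\mathbb E[\partial_kF\mid\mathcal F_{k-1}]=0$. Each is therefore orthogonal to the earlier ones, and:

$$
\operatorname{Var}(F)=\sum_{k=1}^m\mathbb E\big[(\partial_kF)^2\big].\tag{1}
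$$

## 3. Minimum-norm transport between policies

For $V\subseteq[n]$, define the characters and policy-shift coefficients:

$$
\chi^V(\boldsymbol z)\triangleq\prod_{j\in V}\frac{z_j-\pi_j}{\sqrt{\pi_j(1-\pi_j)}},\qquad
\Delta^V\triangleq\prod_{j\in V}\frac{\pi'_j-\pi_j}{\sqrt{\pi_j(1-\pi_j)}}.
$$

Under the design, the factors of $\chi^V$ are independent with mean zero and variance one, so the characters are orthonormal. Under the target, independence gives $\mathbb E_{\boldsymbol\pi'}[\chi^V(\boldsymbol Z)]=\Delta^V$.

Fix any family $\mathcal S$ of subsets of $[n]$ with $\emptyset\in\mathcal S$, and set:

$$
\mathcal H_{\mathcal S}\triangleq\operatorname{span}\{\chi^V\mid V\in\mathcal S\},\qquad
w^{\mathcal S}\triangleq\sum_{V\in\mathcal S}\Delta^V\chi^V.
$$

Say that $u$ *transports* $\mathcal H_{\mathcal S}$ if $\mathbb E[FU]=\mathbb E_{\boldsymbol\pi'}[F]$ for all $f\in\mathcal H_{\mathcal S}$.

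**Proposition 3.1** (Spectral transport; [8, Proposition 3.1]). *The weight $w^{\mathcal S}$ transports $\mathcal H_{\mathcal S}$, and every other weight that does so has strictly larger norm. Moreover:*

$$
\operatorname{Var}(W^{\mathcal S})=\sum_{V\in\mathcal S\setminus\{\emptyset\}}(\Delta^V)^2.
$$

**Interpretation.** Take $f$ to be a unit's outcome, possibly multiplied by an exposure indicator. If $f\in\mathcal H_{\mathcal S}$, then $FW^{\mathcal S}$ is unbiased for its target mean. The off-policy estimators of [8] are linear combinations of such terms.

The proof in [8] expands each competing weight in the full Fourier basis. A single constraint suffices instead: a competitor must transport $w^{\mathcal S}$ itself. This is the classical minimality of a Riesz representer, used for randomized experiments by Harshaw, Sävje and Wang [6]. Related low-order weights appear in [4].

## 4. Consistency under bounded multiplicity

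Let $\widehat\theta\triangleq n^{-1}\sum_{i=1}^n\widehat\theta_i$, where $\widehat\theta_i$ depends only on the treatments in $\Gamma_i\subseteq[n]$. All quantities may vary with $n$. Define the overlap degree and the multiplicity:

$$
D\triangleq\max_i\big|\{j\ne i\mid\Gamma_i\cap\Gamma_j\ne\emptyset\}\big|,\qquad
R\triangleq\max_k\big|\{i\mid k\in\Gamma_i\}\big|.
$$

**Theorem 4.1** (Consistency; contains [8, Theorem 5.1]). *If $\mathbb E[\widehat\theta_i^{\,2}]\le B$ for all $i$, then:*

$$
\operatorname{Var}(\widehat\theta)\le\frac{BR}{n}\le\frac{B(D+1)}{n}.
$$

*Hence $\widehat\theta-\mathbb E[\widehat\theta]\xrightarrow{p}0$ if $BR=o(n)$, and in particular if $B(D+1)=o(n)$.*

**Interpretation.** It is enough to count how many summands a single treatment can affect. For $\ell$-hop neighborhoods in an undirected network of maximum degree $k_n$, we have $R=O(k_n^\ell)$, whereas $D$ can have order $k_n^{2\ell}$. In the linear-interference example of [8], where $B=O(k_n^\ell)$, this relaxes the sufficient condition $k_n^{3\ell}=o(n)$ to $k_n^{2\ell}=o(n)$.

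The first inequality is the variance drop lemma of Madiman and Barron [9, Lemma 2]. We derive it from (1), in the manner of the martingale proof of the Efron–Stein inequality [2, Sec. 3.1].

## 5. Asymptotic normality without stopping

Let $F$ have mean $\mu$ and variance $\sigma^2>0$, and choose any reveal filtration. Define:

$$
X_k\triangleq\frac{\partial_kF}{\sigma},\qquad
Q\triangleq\sum_{k=1}^mX_k^2,\qquad
X_*\triangleq\max_{k\le m}|X_k|.
$$

**Theorem 5.1** (Doob-martingale CLT; contains [8, Theorem B.1]). *For every real $t$:*

$$
\Big|\mathbb E\big[e^{\mathrm{i}t(F-\mu)/\sigma}\big]-e^{-t^2/2}\Big|
\le\frac{t^2}{2}\,\mathbb E|Q-1|+\frac{|t|^3}{3}\,\mathbb E[X_*].\tag{2}
$$

*If the function, design and filtration vary with $n$ in such a way that*

$$
\mathbb E[X_*^2]\to0\qquad\text{and}\qquad Q\xrightarrow{p}1,\tag{3}
$$

*then $(F-\mu)/\sigma\xrightarrow{d}\mathcal N(0,1)$.*

**Interpretation.** The conditions in (3) are exactly those of [8], and each controls one term of (2). When $F$ is an unbiased off-policy estimator, $\mu$ is the causal target, so the theorem also gives the off-policy normality corollary of [8].

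## 6. Discussion

Table 1 compares the proof of Theorem 5.1 with the argument on which [8] relies.

| Task | McLeish's argument | Proof given here |
|---|---|---|
| Control the comparison process | Stop the array and bound the stopped product | Its modulus is at most one by definition |
| Return to the original sum | Show that stopping is asymptotically harmless | Not needed |
| Approximate one step | Expand a complex logarithm for small increments | One derivative, valid for all increments |
| Pass to expectations | Prove uniform integrability of the products | Add the one-step bounds |
| Conclusion | A limit | The limit and the bound (2) |

*Table 1. Steps in the two proofs of the central limit theorem.*

The proof does not use independence of the treatments. Bound (2) therefore holds for correlated designs as well.

We close with the limits of these claims. Proposition 3.1 and Theorem 5.1 of [8] already had very short proofs. Our versions avoid the full Fourier expansion in the first case and sharpen the conclusion in the second. They rest on known ideas, however, and we do not claim that they are substantially simpler than the best existing arguments. That claim is made only for the central limit theorem. Conditions (3) must also still be checked for any particular network and estimator.

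## Appendix A: Proofs

### Proof of Proposition 3.1

Write $w=w^{\mathcal S}$. For $V\in\mathcal S$, orthonormality gives $\mathbb E[\chi^V(\boldsymbol Z)W]=\Delta^V=\mathbb E_{\boldsymbol\pi'}[\chi^V(\boldsymbol Z)]$, so $w$ transports $\mathcal H_{\mathcal S}$ by linearity. Since $w\in\mathcal H_{\mathcal S}$, every transporting weight $u$, including $w$, satisfies:

$$
\mathbb E[WU]=\mathbb E_{\boldsymbol\pi'}[W]=\sum_{V\in\mathcal S}(\Delta^V)^2\triangleq K.
$$

Thus $\|w\|^2=K$ and $\|u-w\|^2=\|u\|^2-K$. The design has full support, so $\|u\|^2>K$ unless $u=w$. Taking $f=1$ gives $\mathbb E[W]=1$, and so $\operatorname{Var}(W)=K-1$. ∎

### Proof of Theorem 4.1

Let $\mathcal F_k$ be generated by $Z_1,\dots,Z_k$. By independence, $\partial_k\widehat\theta_i=0$ unless $k\in\Gamma_i$. For each $k$, at most $R$ of these differences are therefore nonzero. By (1) and Cauchy–Schwarz:

$$
n^2\operatorname{Var}(\widehat\theta)=\sum_k\mathbb E\Big[\Big(\sum_i\partial_k\widehat\theta_i\Big)^2\Big]
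\le R\sum_{i,k}\mathbb E\big[(\partial_k\widehat\theta_i)^2\big]
=R\sum_i\operatorname{Var}(\widehat\theta_i)\le RnB.
$$

The sets containing a given $k$ all intersect one another, so $R\le D+1$. Convergence in probability follows from Chebyshev's inequality. ∎

### Proof of Theorem 5.1

*One derivative.* For real $x$ and $0\le a\le x^2$:

$$
\frac{d}{dt}\Big[(1+\mathrm{i}tx)\,e^{-\mathrm{i}tx-t^2a/2}\Big]
=\big(t(x^2-a)-\mathrm{i}t^2ax\big)\,e^{-\mathrm{i}tx-t^2a/2}.
$$

The exponential has modulus at most one, so integrating from $0$ to $t$ gives:

$$
\Big|(1+\mathrm{i}tx)\,e^{-\mathrm{i}tx-t^2a/2}-1\Big|
\le\frac{t^2}{2}(x^2-a)+\frac{|t|^3}{3}\,a|x|.\tag{A.1}
$$

*One telescoping sum.* Write $y^+\triangleq\max(y,0)$. For $0\le k\le m$, define:

$$
v_k\triangleq\Big(1-\sum_{j\le k}X_j^2\Big)^+,\qquad
G_k\triangleq\exp\Big(\mathrm{i}t\sum_{j\le k}X_j-\frac{t^2}{2}v_k\Big).
$$

Then $G_k$ is $\mathcal F_k$-measurable, $|G_k|\le1$, and $G_0=e^{-t^2/2}$. The decrements $a_k\triangleq v_{k-1}-v_k$ satisfy $0\le a_k\le X_k^2$ and $\sum_ka_k=\min(Q,1)$. By the definition of $G_k$:

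$$
(1+\mathrm{i}tX_k)G_{k-1}-G_k
=G_k\Big[(1+\mathrm{i}tX_k)\,e^{-\mathrm{i}tX_k-t^2a_k/2}-1\Big].
$$

The left side has mean $\mathbb E[G_{k-1}]-\mathbb E[G_k]$, because $\mathbb E[X_k\mid\mathcal F_{k-1}]=0$. Bound the right side pointwise by (A.1) and sum over $k$. Since $\sum_k(X_k^2-a_k)=(Q-1)^+$ and $\sum_ka_k|X_k|\le X_*$:

$$
\big|e^{-t^2/2}-\mathbb E[G_m]\big|
\le\frac{t^2}{2}\,\mathbb E\big[(Q-1)^+\big]+\frac{|t|^3}{3}\,\mathbb E[X_*].
$$

At the other end of the sum:

$$
\big|G_m-e^{\mathrm{i}t(F-\mu)/\sigma}\big|=1-e^{-t^2v_m/2}\le\frac{t^2}{2}(1-Q)^+.
$$

Taking expectations and adding the two bounds proves (2).

*The limit.* By (1), $\mathbb E[Q]=1$. Hence $\mathbb E|Q-1|=2\,\mathbb E[(1-Q)^+]$, as in Scheffé's lemma [12]. Under (3) this tends to zero, because $(1-Q)^+$ lies in $[0,1]$ and tends to zero in probability. Also $\mathbb E[X_*]\le\mathbb E[X_*^2]^{1/2}\to0$. The right side of (2) thus tends to zero for every $t$, and Lévy's continuity theorem completes the proof. ∎
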